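# A Counting Proof of the Adversarial Generalization Bound with Second-Order Statistics of Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Yi, Huang, Schewe and Huang bound the adversarial generalization gap of a neural network by norms of its weights and of their correlation matrices. Their proof is PAC-Bayesian and relies on the theory of correlated Gaussian matrices. In this paper, we prove the bound by counting. The correlation terms are smallest for uncorrelated weights, so it suffices to prove a bound without them. For this we give each network a short binary record, such that networks with equal records have nearly equal outputs under attack. Hoeffding's inequality and one union bound finish the proof. The argument handles the FGM and PGM attacks together and loses no logarithm of the width or depth.

## 1. Introduction

Small changes to an input can alter the prediction of a neural network, and the standard defense is to train on attacked inputs. An adversarial generalization bound says how far the resulting robustness carries over to unseen data.

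Jin et al. [8, Lem. 3.2 and Cor. 3.5] give such a bound in terms of the correlation matrix of a random weight perturbation. Their proof uses the PAC-Bayesian theorem in its margin form [11], the perturbation analysis and grid of priors of [4], a norm estimate for correlated Gaussian matrices [2], Gaussian concentration, and inequalities for eigenvalues and determinants.

This paper does not randomize the weights. The argument has two parts. First, in Sec. 3, the unit diagonal of a correlation matrix and the AM–GM inequality reduce the claim to a bound without correlations. Second, in Sec. 4, we prove that bound from scratch. Each layer is described by a short list of rank-one matrices from a fixed finite set, and the gap is controlled by the length of the description.

We remark that quoting the isotropic bound of [4] could not replace the second part. Doing so would keep the PAC-Bayesian machinery, cost a factor $\ln(nh)$, and require the layer norms to be comparable.

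The proof is complete at the end of Sec. 4. The two appendices answer a further question, which the derivation in [8] does not address: on which parameters must the hidden constant depend?

## 2. Preliminaries

**Basic Notation.** The training set $\mathcal S$ consists of $m\ge2$ independent labelled samples $(s,y)$ from $\mathcal D$, with $\|s\|\le B$. The network is
$$f_W(x)=W_n\,\mathrm{act}(W_{n-1}\cdots\mathrm{act}(W_1x)\cdots),\qquad W_l\in\mathbb R^{h\times h}.$$
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle v\rangle=v/\|v\|$. The sum of the stable ranks is $\mathrm{sr}(W)=\sum_l\|W_l\|_F^2/\|W_l\|^2$. Each summand is at least $1$. The letter $C$ denotes absolute constants.

We use the standing assumptions of [4], on which the proof in [8] rests. Namely, $\mathrm{act}(0)=0$, and the maps $\mathrm{act}$, $\mathrm{act}'$, $\ell(\cdot,y)$ and $\nabla\ell(\cdot,y)$ are $1$-Lipschitz, where $\ell$ is the training loss.

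**Attacks.** Let $g_W(x)=\nabla_x\ell(f_W(x),y)$. PGM with budget $\epsilon$, step size $\mathcal Z$ and $r$ iterations returns $s'=s_r$, where
$$s_0=s,\qquad s_{i+1}=\Pi_s\big(s_i+\mathcal Z\langle g_W(s_i)\rangle\big)$$
and $\Pi_s$ is the projection onto the Euclidean $\epsilon$-ball around $s$. FGM is the case $r=1$, $\mathcal Z=\epsilon$.

As in [4, 8], gradients are bounded below by a constant $\kappa>0$. We need this only where the attack evaluates them. Call $W$ *admissible* if $\|g_W(s_i)\|\ge\kappa$ for $0\le i<r$ and all $(s,y)$ in the support of $\mathcal D$.

**Margin Loss.** The margin of an output $v$ is $v[y]-\max_{j\ne y}v[j]$. Let $\mathcal L_{\gamma,\mathcal D'}(f_W)$ be the probability that $f_W(s')$ has margin at most $\gamma$, where $s'$ is the attack on $f_W$ itself. Let $\mathcal L_{\gamma,\mathcal S'}(f_W)$ be the frequency of this event on $\mathcal S$, and put $\mathcal L_{\mathcal D'}=\mathcal L_{0,\mathcal D'}$.

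## 3. Adversarial Generalization Bound

Put
$$\rho=B+\epsilon,\qquad p_l=\rho\prod_{j\le l}\|W_j\|,\qquad t=\sum_{l=1}^np_l,\qquad \mu=\frac{\mathcal Z\,p_nt}{\kappa\rho^2}.$$
The quantity $p_nt/\rho^2$ is the constant $\overline{\mathrm{lip}}$ of [4, 8]. The complexity term of [8], for both FGM and PGM, is then
$$\Psi^{\rm adv}=(B+\epsilon)^2\Phi^{\rm adv}=p_n^2A_0^2\,\mathrm{sr}(W),\qquad A_0=1+\mu\sum_{i=0}^{r-1}(2\mu)^i .$$
Our argument produces the related factors
$$A=(1+\mu)^r,\qquad \tilde A=A+(A-1)/t .$$

**Theorem 3.1.** *For $\gamma>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every admissible $W$ satisfies*
$$\mathcal L_{\mathcal D'}(f_W)\le\mathcal L_{\gamma,\mathcal S'}(f_W)+\sqrt{\frac{C\,n^2h\,p_n^2\tilde A^2\,\mathrm{sr}(W)}{\gamma^2m}+\frac{\ln(1/\delta)}{2m}} .$$

The proof is in Sec. 4. We first derive the bound of [8] from it.

### 3.1. Recovering the Second-Order Statistics

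**Definition 3.2** (from [8]). Let $U$ be a centered Gaussian $h\times h$ matrix whose entries all have variance $\sigma^2$. Its correlation matrix $R$ has size $h^2\times h^2$, and we set
$$R'=\mathbb E(U^\top U)/\sigma^2,\qquad R''=\mathbb E(UU^\top)/\sigma^2.$$
Layer $l$ has two such correlation matrices, $R_{l,\mathcal S}$ and $R_{l,\mathcal S'}$, and $R_l$ is a convex combination of them.

Let $\Lambda_{l,\min}$ and $\Lambda_{l,\max}$ be the smallest and largest eigenvalue occurring in the two matrices. Let $\Lambda'_{l,\max}$ and $\Lambda''_{l,\max}$ be the larger of their two values of $\|R'\|^{1/2}$ and of $\|R''\|^{1/2}$, respectively. Put
$$k_l=\frac{h^2(\Lambda_{l,\max}-1)}{\Lambda_{l,\max}-\Lambda_{l,\min}},$$
with $k_l=0$ if both matrices are the identity.

Fix constants $c_1,c_2>0$. Lem. 3.2 and Cor. 3.5 of [8] involve, respectively, the pairs
$$X=\sum_l\big(c_1\|R_l'\|^{1/2}+c_2\|R_l''\|^{1/2}\big),\qquad Y=-\sum_l\ln\det R_l, \tag{1}$$
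$$X=\sum_l\big(c_1\Lambda'_{l,\max}+c_2\Lambda''_{l,\max}\big),\qquad Y=-\sum_l\ln\big(\Lambda_{l,\min}^{k_l}\Lambda_{l,\max}^{h^2-k_l}\big). \tag{2}$$

**Lemma 3.3.** *In both cases, $X\ge(c_1+c_2)n\sqrt h$ and $Y\ge0$.*

**Proof 3.3.** Every diagonal entry of $R'$ and $R''$ equals $h$, so both have norm at least $h$. This bounds $X$.

The eigenvalues of a correlation matrix are nonnegative and have mean $1$. Hence $\det R_l\le1$ by AM–GM. It also follows that $\Lambda_{l,\min}\le1\le\Lambda_{l,\max}$, so $0\le k_l\le h^2$. Since $k_l\Lambda_{l,\min}+(h^2-k_l)\Lambda_{l,\max}=h^2$, weighted AM–GM gives $\Lambda_{l,\min}^{k_l}\Lambda_{l,\max}^{h^2-k_l}\le1$. ∎

**Lemma 3.4.** *We have $\tilde A\le KA_0$, where $K=2^{r-1}\big(1+\min\{1/t,\ \rho^{-1}\sqrt{r\mathcal Z/\kappa}\}\big)$.*

**Proof 3.4.** Write $A=1+\mu\sum_{i<r}(1+\mu)^i$. If $\mu\ge1$, this gives $A\le A_0$. If $\mu<1$, then $A\le2^{r-1}(1+\mu)\le2^{r-1}A_0$.

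The same identity gives $A-1\le A\min\{1,r\mu\}\le A\min\{1,\sqrt{r\mu}\}$. Divide by $t$ and use $\mu\le\mathcal Zt^2/(\kappa\rho^2)$. ∎

By these two lemmas, $n^2h\,p_n^2\tilde A^2\,\mathrm{sr}(W)\le K^2\Psi^{\rm adv}X^2/(c_1+c_2)^2$. Thm. 3.1 therefore yields the main result of [8].

**Corollary 3.5.** *With probability at least $1-\delta$, for all admissible $W$, all correlation matrices, and either choice (1) or (2),*
$$\mathcal L_{\mathcal D'}(f_W)\le\mathcal L_{\gamma,\mathcal S'}(f_W)+\mathcal O\left(\sqrt{\frac{\Psi^{\rm adv}X^2+Y+\max\{1,\gamma^2\}\ln\frac m\delta}{\gamma^2m}}\right). \tag{3}$$

The coefficient of $\ln\frac m\delta$, which [8] suppresses, is written out here. The constants $c_1,c_2$ may be universal, as [8] states, although the proof there takes $c_1$ of order $\sqrt{\ln(nh)}$.

**Remark 1.** The hidden constant depends only on $c_1,c_2$ and an upper bound for $K$. For FGM with $t\ge1$ we have $K\le2$. In all cases $K$ is bounded in terms of the fixed parameters $B,\epsilon,\kappa,\mathcal Z,r$.

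Nothing is lost relative to [8, App. B]. That derivation reaches the FGM factor $1+\frac\epsilon\kappa\prod_l\|W_l\|\big(\frac1B+\sum_l\prod_{j\le l}\|W_j\|\big)$, which is at least $\tilde A$, and then absorbs the term $1/B$ into $\mathcal O$.

Appendix A goes further and makes the constant in (3) independent of $B,\epsilon,\kappa,\mathcal Z$ for every $t$, so that it is absolute for FGM. Appendix B shows that the dependence on $r$ cannot be removed.

**Remark 2.** Equality holds in Lem. 3.3 when all correlation matrices are the identity. Thus (3) is strongest in that case, and this strongest form holds however the weights are correlated. This observation does not bear on the experiments in [8].

## 4. Encoding and Counting

This section proves Thm. 3.1. Attacked inputs have norm at most $\rho$, so attacked outputs have norm at most $p_n$. If $p_n<\gamma/2$, then $\mathcal L_{\gamma,\mathcal S'}(f_W)=1$ and there is nothing to prove. From now on, all networks are admissible and have $p_n\ge\gamma/2$.

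Let $\bar W_l=W_l/\|W_l\|$ and $\phi_l(a)=\mathrm{act}(p_la)/p_l$. Each $\phi_l$ is $1$-Lipschitz and vanishes at $0$. For $\|x\|\le\rho$, put
$$z_1=\bar W_1x/\rho,\qquad z_{l+1}=\bar W_{l+1}\phi_l(z_l).$$
Then $\|z_l\|\le1$, and the pre-activation of layer $l$ is $p_lz_l$. By the chain rule,
$$f_W(x)=p_nz_n,\qquad g_W(x)=\frac{p_n}{\rho}\,\bar W_1^\top G_1\bar W_2^\top G_2\cdots\bar W_n^\top G_n, \tag{4}$$
where $G_l=\mathrm{diag}\,\mathrm{act}'(p_lz_l)$ for $l<n$ and $G_n=\nabla\ell(p_nz_n,y)$. Each $G_l$ has norm at most $1$ and is a $1$-Lipschitz function of $p_lz_l$.

### 4.1. A Short Record of the Weights

Fix a maximal set $\mathcal V$ of unit vectors in $\mathbb R^h$ with mutual distances greater than $1/4$. Every unit vector is within $1/4$ of $\mathcal V$. The balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, so $|\mathcal V|\le9^h$.

**Lemma 4.1.** *For every $H\in\mathbb R^{h\times h}$ and $N\ge1$, there is a list of at most $4N^2\|H\|_F^2$ pairs $(a_i,b_i)\in\mathcal V^2$ with*
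$$\Big\|H-\frac1{2N}\sum_ia_ib_i^\top\Big\|\le\frac1N .$$

**Proof 4.1.** Start with the residual $E=H$. While $\|E\|>1/N$, round its top pair of singular vectors to $a,b\in\mathcal V$. Then $a^\top Eb\ge\|E\|/2>1/(2N)$, so
$$\Big\|E-\frac{ab^\top}{2N}\Big\|_F^2=\|E\|_F^2-\frac{a^\top Eb}{N}+\frac1{4N^2}\le\|E\|_F^2-\frac1{4N^2}.$$
Replace $E$ by $E-ab^\top/(2N)$. This can happen at most $4N^2\|H\|_F^2$ times. ∎

**Definition 4.2.** For an integer $N\ge p_n/\gamma$, the *record of $W$ at precision $N$* consists of $N$ and the following data:

- (a) for each $l\le n$, a list from Lem. 4.1 for $\bar W_l$, chosen by a fixed rule;
- (b) for each $l<n$, the integers $\lfloor hN\,\phi_l(\tfrac{j}{hN})\rfloor$ for $j=-hN,\dots,hN$;
- (c) the integer $\lfloor Np_n/\gamma\rfloor$ and, for each $l<n$, the integer $\lfloor N\min\{p_l,N\}\rfloor$.

Quantities belonging to a second network $W^*$ carry a star.

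**Lemma 4.3.** *The record can be written in $ChN^2\,\mathrm{sr}(W)$ bits. If $W$ and $W^*$ have the same record and $\eta=2/N$, then:*

- *(a) $\|\bar W_l-\bar W_l^*\|\le\eta$ for $l\le n$;*
- *(b) $\|\phi_l(z)-\phi_l^*(z)\|\le\eta$ for $l<n$ and $\|z\|\le1$;*
- *(c) $|p_n-p_n^*|\le\eta p_n$, and for each $l<n$, either $|p_l-p_l^*|\le\eta$ or $\eta p_l\ge2$.*

**Proof 4.3.** A pair in part (a) costs $\mathcal O(h)$ bits, so the list for layer $l$ costs $\mathcal O(hN^2\|\bar W_l\|_F^2)$ bits. In part (b), the middle entry is $0$ and neighboring entries differ by at most $1$, so each layer costs $\mathcal O(hN)$ bits. The remaining $n+1$ integers are at most $N^2$ and can be written in unary. Since $\mathrm{sr}(W)\ge n$, the length bound follows.

Claim (a) is the triangle inequality. For (b), the functions $\phi_l$ and $\phi_l^*$ differ by at most $1/(hN)$ on the grid. Both are $1$-Lipschitz, so they differ by at most $\eta/h$ on $[-1,1]$. Now sum over the $h$ coordinates. For (c), we have $|p_n-p_n^*|\le\gamma/N\le\eta p_n$. For $l<n$, either $p_l\ge N$, or both $p_l$ and $p_l^*$ are below $N$ and differ by at most $1/N$. ∎

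### 4.2. Stability of Outputs and Gradients

**Lemma 4.4.** *Let $W$ and $W^*$ have the same record. Let $\|x\|,\|x^*\|\le\rho$, and put $d=\|x-x^*\|/\rho+2n\eta$. Then*
$$\|f_W(x)-f_{W^*}(x^*)\|\le p_nd,\qquad \|g_W(x)-g_{W^*}(x^*)\|\le\frac{p_n}\rho\,(2n\eta+td).$$

**Proof 4.4.** By Lem. 4.3(a), $\|z_1-z_1^*\|\le\|x-x^*\|/\rho+\eta$. By (a) and (b), each further layer adds at most $2\eta$. Thus $\|z_l-z_l^*\|\le d-\eta$, and
$$\|p_lz_l-p_l^*z_l^*\|\le p_l(d-\eta)+|p_l-p_l^*| . \tag{5}$$
For $l=n$ the right side is at most $p_nd$. This proves the first claim and also gives $\|G_n-G_n^*\|\le p_nd$.

For $l<n$ we have $\|G_l-G_l^*\|\le p_ld+\eta$. In the first case of Lem. 4.3(c) this follows from (5). In the second case, $\|G_l-G_l^*\|\le2\le\eta p_l\le p_ld$.

In the formula (4) for the gradient, replace the $2n$ factors by their starred versions one at a time, and then replace $p_n$. All these factors have norm at most $1$, so the total change is at most
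$$\frac{p_n}\rho\big(n\eta+td+(n-1)\eta+\eta\big).\qquad∎$$

### 4.3. Proof of Theorem 3.1

Give each network $W$ its record at precision
$$N=\lceil16\,n\,p_n\tilde A/\gamma\rceil\le18\,n\,p_n\tilde A/\gamma .$$

**Equal records give close margins.** Let $W$ and $W^*$ share a record, and attack both from the same $(s,y)$. Put $d_i=\|s_i-s_i^*\|/\rho+2n\eta$, so that $d_0=2n\eta=4n/N$.

The projection $\Pi_s$ is $1$-Lipschitz. The map $v\mapsto\langle v\rangle$ is $\kappa^{-1}$-Lipschitz on $\{\|v\|\ge\kappa\}$, because there $\kappa\langle v\rangle$ is the projection of $v$ onto the $\kappa$-ball. Lem. 4.4 therefore gives
$$d_{i+1}\le d_i+\frac{\mathcal Zp_n}{\kappa\rho^2}(d_0+td_i)=d_i+\mu\,(d_i+d_0/t).$$
So $d_i+d_0/t$ grows by a factor of at most $1+\mu$ per step, which yields $d_r\le\tilde Ad_0$. By Lem. 4.4 again,
$$\|f_W(s_r)-f_{W^*}(s_r^*)\|\le p_n\tilde A\cdot\frac{4n}N\le\frac\gamma4 . \tag{6}$$
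The two attacked margins thus differ by at most $\gamma/2$.

**Union bound.** Before drawing $\mathcal S$, choose one representative $W^*$ for each record $w$ that occurs. Let $|w|$ be the length of $w$ in bits.

Hoeffding's inequality [7] states that the average of $m$ independent $[0,1]$-valued variables falls more than $\alpha$ below its expectation with probability at most $e^{-2m\alpha^2}$. Hence
$$\mathcal L_{\gamma/2,\mathcal D'}(f_{W^*})\le\mathcal L_{\gamma/2,\mathcal S'}(f_{W^*})+\alpha_w,\qquad \alpha_w=\sqrt{\frac{|w|\ln4+\ln(1/\delta)}{2m}},$$
fails with probability at most $\delta4^{-|w|}$. These probabilities sum to at most $\delta\sum_{k\ge1}2^k4^{-k}=\delta$.

If none of the inequalities fails, then by (6) every $W$ with record $w$ satisfies
$$\mathcal L_{\mathcal D'}(f_W)\le\mathcal L_{\gamma/2,\mathcal D'}(f_{W^*})\le\mathcal L_{\gamma/2,\mathcal S'}(f_{W^*})+\alpha_w\le\mathcal L_{\gamma,\mathcal S'}(f_W)+\alpha_w .$$
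Inserting $|w|\le ChN^2\,\mathrm{sr}(W)$ completes the proof. ∎

**Remark 3.** The same records cover two other attacks.

For WRM with penalty $\lambda$, call $W$ admissible if $L:=p_nt/\rho^2<\lambda$ and the attack stays within the budget $\epsilon$. The attacked point solves $\lambda(s'-s)=g_W(s')$. At the two attacked points, Lem. 4.4 gives $\lambda(d-d_0)\le L(d+d_0/t)$. So $d\le\tilde Ad_0$ with $A=\lambda/(\lambda-L)$, and Thm. 3.1 holds with this $A$.

For the worst-case margin over the $\epsilon$-ball, only the first claim of Lem. 4.4 is needed, with $x=x^*$. Thm. 3.1 then holds with $\tilde A=1$. Neither smoothness nor $\kappa$ is used in this case, so ReLU networks are included.

## 5. Related Work

Earlier proofs of bounds of this kind fall into two groups.

The first group is **PAC-Bayesian**. Neyshabur et al. [11] treat clean data, and Farnia et al. [4] treat FGM, PGM and WRM. Lem. 4.4 is a compact form of their perturbation estimates. Xiao et al. [15] treat the worst-case margin, and the journal version [9] of [8] adopts that setting. Those results have a larger empirical loss on the right side, so they do not directly imply (3). Yi et al. [16] remove the factor $\ln(nh)$ for clean data by optimizing over anisotropic posteriors.

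The second group uses **compression and covering**. The closest in method is Arora et al. [1, Sec. 2.2], who reprove the clean bound of [11], up to logarithms, by truncating singular values and counting parameters. Wei and Ma [14, Lem. B.3] cover the Frobenius ball in spectral norm with a logarithmic loss. Gao and Wang [6] apply covering numbers to a one-step attack.

Our individual tools are also known. The proof of Lem. 4.1 is the greedy argument of Frieze and Kannan [5], with a spherical net in place of cut matrices. The covering estimate it gives also follows from the dual Sudakov inequality [12]. Part (b) of the record is the encoding of Kolmogorov and Tikhomirov [10]. Shamir [13] likewise rescales the activations and replaces them by members of a finite cover. The weighted union bound is Occam's razor [3]. Our contribution is the reduction in Lem. 3.3, the assembly of these tools into a short proof for gradient attacks, and the analysis of the constant in the appendices.

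## 6. Conclusion

The adversarial generalization bound of [8] follows from AM–GM, a greedy description of the weights, a Lipschitz estimate and Hoeffding's inequality. This proof gives universal $c_1,c_2$, places no balance condition on the layers, and covers all correlation matrices at once.

## Appendix A. The Constant When $t<1$

We show that the constant in (3) can be taken to depend only on $c_1,c_2$ and $r$. For $t\ge1$ this follows from Lem. 3.4. So let $\gamma/2\le p_n\le t<1$, and mark this case by one extra bit in the record.

Use the precision $N=\lceil C_1^r\,np_nA/\gamma\rceil$, where $C_1\ge16$ is an absolute constant chosen below. Then $N\ge8n$. We write $\lesssim$ for inequalities up to absolute constants, and we use $\|\langle v\rangle-\langle v'\rangle\|\le2\|v-v'\|/\|v\|$.

**Splitting the gradient.** Let $\tau\le1$ be the least integer power of $2$ with $\tau\ge t$. At $x=0$ the factors $G_l$ take values $G_l^0$ that do not depend on the weights, and $\|G_l-G_l^0\|\le p_l$. Telescoping (4) gives
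$$\frac{\rho}{p_n\tau}\,g_W(x)=a_y+\bar W_1^\top\omega(x),$$
where $a_y$ is the value of the left side at $x=0$. Here $\tau\omega(x)$ is a sum of $n$ terms. The $l$-th term is obtained from $G_1\bar W_2^\top\cdots\bar W_n^\top G_n$ by replacing $G_j$ with $G_j^0$ for $j<l$, and $G_l$ with $G_l-G_l^0$. In particular $\|\omega(x)\|\le1$.

Let $b_y$ be the projection of $a_y$ onto the ball of radius $N$, and put $v(x)=b_y+\bar W_1^\top\omega(x)$. Wherever $\|g_W(x)\|\ge\kappa$,
$$\|\langle g_W(x)\rangle-\langle v(x)\rangle\|\le2\eta,\qquad \frac1{\|v(x)\|}\le\eta+\frac{2\mu\rho}{\mathcal Z}. \tag{7}$$
Indeed, if $\|a_y\|\le N$, then $v=\rho g_W/(p_n\tau)$ and $\tau<2t$. Otherwise both directions are within $\eta$ of $\langle a_y\rangle$, and $\|v\|\ge N/2$.

**Extending the record.** Let $M$ be the approximation of $\bar W_1$ from Lem. 4.1, which the record determines. We have $\|M\|\le2$. Also $\|M\|_F\le2\|\bar W_1\|_F$, since the residual only shrinks in Frobenius norm.

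Group the right singular vectors of $M$ by their singular value $\sigma$. Let $E_0$ be spanned by those with $N\sigma\le1$. Let $E_j$ be spanned by those with $2^{j-1}<N\sigma\le2^j$, for $1\le j\le\lceil\log_22N\rceil$. Add to the record:

- the number $\tau$ and the integers $\lfloor Np_l/\tau\rfloor$;
- for each label $y$ and each $j\ge0$, the length of the $E_j$-component of $b_y$, rounded down to a multiple of $N^{-2}$;
- for each $y$ and each $j\ge1$ with $E_j\neq0$, the direction of that component, rounded to a fixed $2^{-j}$-net of the unit sphere of $E_j$. A zero component is assigned an arbitrary direction.

By the volume bound, a direction costs $\mathcal O(j\dim E_j)$ bits. Since $\sum_{j\ge1}4^{j-1}\dim E_j\le N^2\|M\|_F^2$, each label costs $\mathcal O(\log^2N+N^2\|\bar W_1\|_F^2)$ bits. There are at most $h$ labels, so the extended record has length $\mathcal O(hN^2\,\mathrm{sr}(W)+\ln(4/\gamma))$.

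Let $W$ and $W^*$ share this record, and fix $y$. In each $E_j$, choose an orthogonal map taking the direction of the component of $b_y^*$ to that of $b_y$. For $j\ge1$ use the identity or a rotation in their common plane. Together these maps form an orthogonal matrix $Q$ with $\|(Q-I)|_{E_j}\|\le2^{1-j}$ for all $j\ge0$. The spaces $ME_j$ are mutually orthogonal, so $\|M(Q-I)\|\le\eta$. Consequently,
$$\|b_y-Qb_y^*\|\le\eta,\qquad \|\bar W_1Q-\bar W_1^*\|=\|\bar W_1^\top-Q\bar W_1^{*\top}\|\le2\eta . \tag{8}$$

**Comparing the attacks.** Put $\xi_i=s_i-s$ and $e_i=\|\xi_i-Q\xi_i^*\|/\rho+n\eta$. Note that $e_i\le3$. Evaluate $W$ at $s_i$ and $W^*$ at $s_i^*$. Then
$$\rho(z_1-z_1^*)=(\bar W_1-\bar W_1^*)s+\bar W_1(\xi_i-Q\xi_i^*)+(\bar W_1Q-\bar W_1^*)\xi_i^* .$$
By (8) and the induction in Proof 4.4, $\|z_l-z_l^*\|\lesssim e_i$ for all $l$, and the outputs differ by $\lesssim p_ne_i$. Since $|p_l-p_l^*|\le\tau/N$, we also get $\sum_l\|G_l-G_l^*\|\lesssim\tau e_i$.

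In the $l$-th term of $\tau\omega$, replacing all factors other than $G_l-G_l^0$ by their starred versions costs $\lesssim p_le_i$. Replacing that last factor costs at most $\|G_l-G_l^*\|$. Hence $\|\omega-\omega^*\|\lesssim e_i$, and (8) gives $\|v-Qv^*\|\lesssim e_i$. By (7), for $i<r$,
$$\Delta_i:=\|\langle g_W(s_i)\rangle-Q\langle g_{W^*}(s_i^*)\rangle\|\lesssim\eta+e_i\mu\rho/\mathcal Z .$$

The projection onto the centered $\epsilon$-ball commutes with $Q$ and is $1$-Lipschitz. If $\mathcal Z>2\epsilon$, its arguments here have norm at least $\mathcal Z/2$, and on such vectors it is $(2\epsilon/\mathcal Z)$-Lipschitz. In both cases,
$$e_{i+1}\le e_i+\min\{\mathcal Z,2\epsilon\}\,\Delta_i/\rho\lesssim(1+\mu)e_i .$$
The attacked outputs therefore differ by at most $C^{r+1}p_nA\,n\eta$, which is at most $\gamma/4$ if $C_1$ is large enough.

So (6) holds, and the union bound of Sec. 4.3 applies unchanged. Finally, $A\le2^{r-1}A_0$, and $\gamma^2\ln(4/\gamma)\lesssim\ln(m/\delta)$ because $\gamma<2$. With Lem. 3.3, this gives (3) with a constant depending only on $c_1,c_2,r$. ∎

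## Appendix B. The Constant Must Depend on $r$

When $\mu<1/2$, the PGM factor $A_0$ of [8] stays bounded as $r\to\infty$. We show that, over the losses allowed in Sec. 2, (3) cannot hold with a constant independent of $r$.

**Construction.** Take $n=1$, $h=3$, $B=\epsilon=1$, $\gamma=1/4$, and the label $y=1$. Let $\mathcal D$ be uniform on $2m$ distinct points $(0,0,x_i)$ with $0<x_i\le1/2$. For each $T\subseteq\{1,\dots,2m\}$ choose $w_T\in(0,1]$, so that all the products $w_Tx_i$ are distinct. Put $W_T=\mathrm{diag}(1,1,w_T)$.

For small enough $\theta>0$ there is a smooth $\psi$ with $|\psi|,|\psi'|,|\psi''|\le1$ that equals $0$ near $w_Tx_i$ when $i\in T$, and equals $\theta$ near $w_Tx_i$ when $i\notin T$. Define
$$\ell(v,1)=\kappa\big(v_1+v_2^2+v_2\psi(v_3)\big)$$
on $\|v\|\le2$, with a fixed smooth cutoff outside. For a small absolute $\kappa$, this loss satisfies the assumptions of Sec. 2.

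Take $\mathcal Z=\kappa/4$. Then $\mu=1/4$, $A_0\le3/2$ and $\Psi^{\rm adv}\le27$ for every $r$. At the point $(a,b,x_i)$, the input gradient of $W_T$ is $\kappa\,(1,\,2b+\psi(w_Tx_i),\,0)$. So $W_T$ is admissible, and the attack moves only $(a,b)$.

**The case $i\in T$.** Here $b$ stays at $0$, and $a$ reaches $1$ and stays there. The margin is then at least $1/2>\gamma$.

**The case $i\notin T$.** Each step adds $\alpha(1,2b+\theta)$, for some $\alpha\in[\mathcal Z/4,\mathcal Z]$, and then projects radially. Both coordinates become positive. The quantity $a^2+b^2$ grows by at least $\mathcal Z^2$ per step until the point reaches the unit circle, where it remains.

While $b<a$ on the circle, we have $a>1/\sqrt2$. Each step then multiplies $b/a$ by at least $(1+2\alpha)/(1+\sqrt2\alpha)$, which exceeds $1$ by a fixed amount. So eventually $b\ge a$. This persists, because then $2b>1$. The margin is then at most $0$.

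**Conclusion.** Choose $r$ large enough for all of the finitely many pairs $(T,i)$. For any sample, let $T$ be its set of indices. Then $\mathcal L_{\gamma,\mathcal S'}(f_{W_T})=0$ and $\mathcal L_{\mathcal D'}(f_{W_T})\ge1/2$. With identity correlation matrices and fixed $\delta$, however, the square root in (3) tends to $0$ as $m\to\infty$. ∎
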